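\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{One forecast for every portfolio: real-time Super Learning from short
  time series of many slightly dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Each year, the outcomes of $n$ slightly dependent units must be forecast at
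  once. Only $t$ years are available, and the forecast will be judged on many
  overlapping portfolios, unit by unit and through their totals. We construct a
  Super Learner that issues a single forecast per year and competes, on each
  portfolio, with the best of $J$ base algorithms for that portfolio. Its
  oracular inequality bounds the excess risk of the forecasts actually issued,
  once $O(\log J+\log\log n)$ years are set aside. The leading constant is as
  close to one as desired. On a portfolio of $s$ units, the remainder is of order
  $\deg(\calG)\log(J)/(ts)$, where $\calG$ is the dependency graph; for totals
  it also includes an arbitrarily small multiple of the worst-case noise
  variance. This holds for all but a prescribed fraction of the portfolios,
  however numerous they are, and for all $P$ of them at the price of
  $O(\log P)$ more years. We assume no stationarity, no overlap between years
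  and no stability of the base algorithms. The order of the unit-level remainder
  is optimal and so is, up to the $\log\log n$ term, that of the number of years
  set aside.
\end{abstract}

\section{Introduction}

\paragraph*{Forecasting the cost of droughts.}
A reinsurer must anticipate, every year, the cost of a drought in each of tens of
thousands of cities, and it has about twenty years of data. To address this
problem, Ecoto, Bibaut and Chambaz~\cite{EBC} studied the one-step ahead
sequential Super Learner~\cite{Benkeser,SL} when the $n$ observations of a year
have a conditional dependency graph $\calG$. For the least-squares loss, their
oracular inequality has a remainder of order
$\min\{1/t,\,t\deg(\calG)/n\}$, up to a logarithmic factor. In this sense, many
cities make up for few years.

\paragraph*{Statistical challenges.}
Two gaps separate that inequality from the needs of the reinsurer.

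First, it is retrospective. It bounds the risk incurred in years $1,\dots,t$ by
the algorithm that is selected after year $t$. It does not bound the risk of the
forecasts issued in those years. The theory of prediction with expert
advice~\cite{CBL,Wintenberger} does bound the latter, but its remainder, of order
$\log(J)/t$, does not decrease with $n$.

Second, it concerns one loss. The city-level forecasts are summed to assess the
exposures of each insurer and of the State. The algorithm that is best city by
city need not be best for the national total, and the best algorithm for one
insurer need not be best for another. Separate Super Learners would produce
figures that do not add up. In a sequel, Ecoto and Chambaz~\cite{EC} add the error
on the national total to the city-level risk, with a coefficient chosen by hand.

We close both gaps. A single forecast can compete in real time with the oracle of
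each portfolio, with a remainder driven by the product $tn$. The price is a
logarithmic number of exceptional years, and no method can avoid it. One obstacle
is that the excess risks are not observed and may be far smaller than the noise.
Another is that overlapping portfolios make conflicting demands on the forecast.

\paragraph*{Organization of the article.}
Section~\ref{sec:theory} defines the algorithm, states the results and relates
them to earlier work; Section~\ref{subsec:summary} gives a summary in words.
Section~\ref{sec:application} translates the results to reinsurance and
Section~\ref{sec:discussion} discusses their limits. The proofs are in the
appendix.

\section{A real-time result for a coherent Super Learner}
\label{sec:theory}

Let $\calA$ be a set of $n$ units, called cities. In year $t$ we observe
covariates $\bar Z_t$, then issue a forecast, then observe the outcomes
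$Y_t=(Y_{\alpha,t})_{\alpha\in\calA}\in[0,1]^{\calA}$. Let $F_t$ be the
$\sigma$-field generated by the first $t$ years, and set
\[
  H_t:=\sigma(F_{t-1},\bar Z_t),\qquad m_t:=\Exp[Y_t\mid H_t].
\]
A \emph{forecast} for year $t$ is an $H_t$-measurable element of $[0,1]^{\calA}$.
Our only probabilistic assumption is the first assumption of~\cite{EBC}, with the
covariates in the role of their summary measure.

\begin{assumption}
  \label{assum:graph}
  There is a graph $\calG$ on $\calA$ such that, for all $t$ and $\alpha$ and
  conditionally on $H_t$, the outcome $Y_{\alpha,t}$ is independent of the family
  of outcomes $Y_{\alpha',t}$ with $\alpha'\neq\alpha$ not adjacent to $\alpha$.
\end{assumption}

Let $\deg(\calG)$ be one plus the maximum degree of $\calG$. We fix a partition of
$\calA$ into $\chi\le\deg(\calG)$ nonempty \emph{classes}, none of which contains
an edge. Greedy coloring provides one.

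Forecasts are judged by a finite set $\calP$ of \emph{criteria}, equipped with
positive weights $\pi_p$ that sum to one. A criterion $p$ is a sequence of
$H_t$-measurable symmetric $n\times n$ matrices $Q_{p,t}$ with eigenvalues in
$[0,1]$. We write $\langle x,y\rangle_{p,t}:=x^{\top}Q_{p,t}y$ and
$\|x\|_{p,t}^2:=\langle x,x\rangle_{p,t}$. The excess risk of a forecast $z$ is
\[
  \Exp\big[\|Y_t-z\|_{p,t}^2-\|Y_t-m_t\|_{p,t}^2\,\big|\,H_t\big]
  =\|z-m_t\|_{p,t}^2\in[0,n].
\]
If every $Q_{p,t}$ is diagonal, we say that $p$ is \emph{local} and set $q_p:=0$.
Otherwise, $q_p$ is a constant that bounds every $\tr Q_{p,t}$. For instance, a
portfolio $B\subset\calA$ is judged city by city with the local criterion
$\mathrm{diag}(\1_B)$. It is judged through its total with
$\1_B\1_B^{\top}/|B|$, for which $q_p=1$.

For each criterion, $J$ base algorithms supply arbitrary forecasts
$f_{p,1,t},\dots,f_{p,J,t}$. Typically all criteria share one library, and
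$f_{p,j,t}$ is the output of algorithm $j$ trained on the first $t-1$ years and
evaluated at $\bar Z_t$.

\subsection{The coherent Super Learner and its oracular performances}
\label{subsec:SL}

\paragraph*{The coherent Super Learner.}
Fix $a\in(0,1]$ and set
\[
  \eps:=\frac{a}{16},\qquad
  M:=\Big\lceil\log_2\frac{320\,n}{a^2\chi}\Big\rceil,\qquad
  L_\ell:=\eps\chi2^{\ell},\qquad
  \omega_\ell:=\frac{1}{(\ell+1)(\ell+2)}\qquad(0\le\ell\le M).
\]
A \emph{candidate} is a triple $i=(p,j,\ell)$. It stands for the claim that
algorithm $j$ is accurate at scale $L_\ell$ for criterion $p$. Its initial weight
is $w_{i,0}:=\pi_p\omega_\ell/J$, and its disagreement with a vector $z$ is
\[
  \rho_{i,t}(z):=\min\big\{\|z-f_{p,j,t}\|_{p,t}^2/L_\ell,\;1\big\}.
\]
Three operations are carried out in year $t$.

\medskip\noindent\emph{1. Forecasting.} Issue a measurably chosen minimizer
\begin{equation}
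  \label{eq:forecast}
  \hf_t\in\mathop{\arg\min}_{z\in[0,1]^{\calA}}\sum_i w_{i,t-1}\rho_{i,t}(z).
\end{equation}
Call $i$ \emph{active} if $\|f_{p,j,t}-\hf_t\|_{p,t}^2\le L_\ell$. Set
$u_{i,t}:=f_{p,j,t}-\hf_t$ if $i$ is active and $u_{i,t}:=0$ otherwise.

\medskip\noindent\emph{2. Denoising.} Once $Y_t$ is known, build a proxy $\tm_t$
for $m_t$ with the help of \emph{tests}. For each class $C$, a test $h$ specifies
an $H_t$-measurable law $\nu_{h,C,t}$ on families $b=(b_\alpha)_{\alpha\in C}$ of
affine functions on $[0,1]$. It holds a capital $v_{h,C,t}$, which starts from the
same value $v_{h,0}$ in every class. There are two kinds of tests.
\begin{itemize}
\item Each candidate $i=(p,j,\ell)$ has a test, with $v_{h,0}:=w_{i,0}/2$. Its law
  is the point mass at the constants $b_\alpha:=(Q_{p,t}u_{i,t})_\alpha$.
\item Each pair $(p,j)$ has a test, with $v_{h,0}:=\pi_p/(2J)$. If $p$ is local,
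  its law is the point mass at
  $b_\alpha(x):=(Q_{p,t})_{\alpha\alpha}((f_{p,j,t})_\alpha-x)$. Otherwise the
  $b_\alpha$ are constants with joint law $\mathcal{N}(0,\Sigma_C)$. Here $\Sigma_C$
  is the $C\times C$ block of $Q_{p,t}$ divided by the trace of that block, and
  $\Sigma_C:=0$ if the block is zero.
\end{itemize}
Go through the cities of each class $C$ in a fixed order. Choose
$\tm_{\alpha,t}\in[0,1]$ as a function of $H_t$ and of the outcomes that precede
$\alpha$ in $C$, in such a way that
\begin{equation}
  \label{eq:defensive}
  \sum_h v_{h,C,t-1}U_{h,C,t}\le\sum_h v_{h,C,t-1},
\end{equation}
where
\begin{equation}
  \label{eq:U}
  U_{h,C,t}:=\int\exp\Big(\sum_{\alpha\in C}\Big[2b_\alpha(\tm_{\alpha,t})
  (Y_{\alpha,t}-\tm_{\alpha,t})-\tfrac12b_\alpha(\tm_{\alpha,t})^2\Big]\Big)
  \,d\nu_{h,C,t}(b).
\end{equation}
Appendix~\ref{app:defensive} shows how to do so. Then set
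$v_{h,C,t}:=v_{h,C,t-1}(1+U_{h,C,t})/2$.

\medskip\noindent\emph{3. Updating.} Set $w_{i,t}:=w_{i,t-1}G_{i,t}$, where
\begin{equation}
  \label{eq:update}
  G_{i,t}:=1+\frac14\Big[\rho_{i,t}(\hf_t)
  -\rho_{i,t}\big((1-\eps)\hf_t+\eps\tm_t\big)\Big]
  +\frac{\eps^2}{4}\Big[\rho_{i,t}(\hf_t)-\rho_{i,t}(\tm_t)\Big].
\end{equation}

We call the algorithm \emph{coherent} because all the figures that it reports for
year $t$ are read from the one vector $\hf_t$.

\paragraph*{Comparing the forecasts to the oracle of each criterion.}
Define the yearly excess risks
\[
  \hr_{p,\tau}:=\|\hf_\tau-m_\tau\|_{p,\tau}^2,\qquad
  r_{p,j,\tau}:=\|f_{p,j,\tau}-m_\tau\|_{p,\tau}^2 .
\]
For a nonnegative sequence $x$ and an integer $k\ge0$, let $T_{k,t}(x)$ be the sum
of $x_1,\dots,x_t$ without its $k$ largest terms (zero if $k\ge t$). In
particular, $T_{0,t}(r_{p,j})$ is the cumulative excess risk of algorithm $j$.

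\begin{theorem}[Real-time oracular inequality]
  \label{thm:main}
  Suppose that Assumption~\ref{assum:graph} holds and let $\delta\in(0,1)$. With
  probability at least $1-\delta$, the following is true for all $t\ge1$ and
  $\kappa\in(0,1]$. There is a set $\calE\subset\calP$ with
  $\sum_{p\in\calE}\pi_p<\kappa$ such that, for all $p\notin\calE$ and all
  integers $k\ge0$,
  \begin{equation}
    \label{eq:main}
    T_{K,t}(\hr_p)\le(1+2a)\min_{j\le J}T_{k,t}(r_{p,j})
    +17\chi N+a\,q_p\,\chi\,(2t+8N),
  \end{equation}
  where
  \[
    K:=k+\Big\lceil\frac{6144}{a^2}\Big(k+\log\frac{6J(M+2)^2}{\kappa}\Big)\Big\rceil,
    \qquad N:=k+\log\frac{12J}{\kappa\delta}.
  \]
\end{theorem}

The number of criteria does not appear in the theorem. With uniform weights and
$\kappa=1/|\calP|$, the set $\calE$ is empty. The algorithm does not depend on
$t$, $k$, $\kappa$ or $\delta$.

We now specialize to portfolios. For a nonempty $B\subset\calA$ and a sequence of
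forecasts $z$, let
\[
  \mathrm{City}_{B}(z)_\tau:=\frac1{|B|}\sum_{\alpha\in B}(z_{\alpha,\tau}-m_{\alpha,\tau})^2,
  \qquad
  \mathrm{Tot}_{B}(z)_\tau:=\Big(\frac1{|B|}\sum_{\alpha\in B}(z_{\alpha,\tau}-m_{\alpha,\tau})\Big)^2 .
\]

\begin{corollary}[Oracular inequalities for portfolios]
  \label{cor:portfolios}
  Suppose that Assumption~\ref{assum:graph} holds. Fix a library
  $f_1,\dots,f_J$ and any probability law $\mu$ on the nonempty subsets of
  $\calA$. There is one sequence of forecasts $\hf$ such that, with probability
  at least $1-\delta$, for all $t$ and $\kappa$, every $B$ outside a set of
  $\mu$-mass less than $2\kappa$ satisfies, for all $k$,
  \begin{align*}
    \frac1tT_{K,t}\big(\mathrm{City}_B(\hf)\big)
    &\le(1+2a)\min_{j\le J}\frac1tT_{k,t}\big(\mathrm{City}_B(f_j)\big)
      +\frac{17\deg(\calG)N}{t|B|},\\
    \frac1tT_{K,t}\big(\mathrm{Tot}_B(\hf)\big)
    &\le(1+2a)\min_{j\le J}\frac1tT_{k,t}\big(\mathrm{Tot}_B(f_j)\big)
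      +\frac{25\deg(\calG)N}{t|B|}+\frac{2a\deg(\calG)}{|B|}.
  \end{align*}
\end{corollary}

The next theorem shows that $K$ and the term $17\chi N$ have the right orders.

\begin{theorem}[Lower bounds]
  \label{thm:lower}
  In each case below there are criteria and base algorithms such that every
  forecasting rule, even a randomized one, fails as stated under some law that
  satisfies Assumption~\ref{assum:graph}.
  \begin{enumerate}
  \item[(i)] Let $\calG$ have no edge, let $1\le g\le t$, and let $(J,|\calP|)$ be
    either $(2^g,1)$ or $(2,2^g)$. With probability at least $1/2$, there is a
    criterion $p$ such that $\min_jT_{0,t}(r_{p,j})=0$ while
    $\hr_{p,\tau}\ge n/4$ in at least $g/4$ years $\tau\le t$.
  \item[(ii)] Let $\calG$ be a disjoint union of cliques of size $\chi$, let the
    identity matrix be the only criterion, and let $2\le J\le e^{tn/(8\chi)}$.
    Then $\min_jT_{0,t}(r_{p,j})=0$ while, with probability at least
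    $1-J^{-1/4}$,
    \[
      T_{\lfloor t/16\rfloor,t}(\hr_p)\ge\chi\log(J)/64 .
    \]
  \end{enumerate}
\end{theorem}

\subsection{Summary of Section~\ref{subsec:SL}}
\label{subsec:summary}

Fix $a$ and $\delta$, and take $k=0$. Years and cities pay for different things.

The years pay for anticipation. About $\log(J/\kappa)+\log\log n$ of them may be
forecast poorly. By Theorem~\ref{thm:lower}(i), any inequality whose remainder is
$o(n)$ must set aside a number of years of order $\log(J/\kappa)$. Thus $K$ has the
optimal order as soon as $J/\kappa\ge\log n$.

The cities pay for accuracy. Over the other years, the city-level forecasts are as
good as those of the oracle, up to the factor $1+2a$ and to the remainder that
$tn/\deg(\calG)$ independent observations would give. In particular, if $t\ge4K$,
then in at least half of the years $\hr_{p,\tau}$ is at most $4/t$ times the
right-hand side of~\eqref{eq:main}. A series of logarithmic length therefore
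suffices for the forecast of a typical year to inherit the rate of convergence, in
$n$, of the best base algorithm, down to the parametric rate.

Coherence costs little. One may take all $2^n-1$ portfolios, under any law $\mu$,
and $99\%$ of them are matched with their own oracles after
$O(\log J+\log\log n)$ years are set aside.

\subsection{Comments}

\paragraph*{Leveraging many cities in real time.}
Each year set aside contributes at most $n$. For a single local criterion,
Theorem~\ref{thm:main} thus implies an inequality with no year set aside and a
remainder of order $K/t$ per city and per year. Apart from the $\log\log n$ term,
this is the order of the known real-time
bounds~\cite{CBL,Wintenberger,Moulin}. Theorem~\ref{thm:main} adds that this cost
can be confined to $K$ years.

Van Erven et al.~\cite{vanErven} also measure regret after removing some rounds.
Their bounds scale with the gradients of the observed losses in the remaining
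rounds. Here the observed city-level loss is typically of order $n$ in every year,
because of the noise, whereas~\eqref{eq:main} resolves excess risks of order
$\chi$. Removing years from a sum of observed losses does not give this precision.

\paragraph*{Competing with several oracles.}
Simultaneous regret bounds are known for several subsets of the
rounds~\cite{BlumMansour} and for several losses~\cite{ChernovVovk}. They too scale
with the range of the yearly losses. The literature on forecast reconciliation
controls one prescribed sum of errors over a
hierarchy~\cite{Bregere,ErvenCugliari}, or else assumes unbiased base forecasts and
uses the covariance of their errors~\cite{MinT}. With $J=1$,
Theorem~\ref{thm:main} is a reconciliation result that protects each criterion
separately, with no such assumption. We know of no earlier real-time inequality
that holds for several criteria and whose remainder per city vanishes as $n$ grows,
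without a condition linking the years.

No convex combination of the base forecasts can satisfy
Corollary~\ref{cor:portfolios}, however its weights are learned. To see why, let
$B=\calA$, $m_t\equiv1/2$ and $f_{1,t}\equiv1/2+\gamma$, and let $f_{2,t}$ equal
$1$ on half of the cities and $0$ on the others. The two oracles have yearly excess
risks $\gamma^2$ and $0$. The combination $\lambda f_{1,t}+(1-\lambda)f_{2,t}$ has
$\mathrm{City}_B\ge(1-\lambda)^2/4$ and $\mathrm{Tot}_B=\lambda^2\gamma^2$. For small
$\gamma$ and large $n$, it is far from one of the two oracles in every year.

\paragraph*{A few details on the proofs.}
The algorithm uses the cities of a class as a second time axis. Since
$\tm_{\alpha,t}$ never sees $Y_{\alpha,t}$ or its neighbors, it cannot fit the
noise, and the tests force it to be accurate for all criteria together. The
capitals are carried over from year to year, so the term $\chi\log J$ is paid once
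and not $t$ times. Finally, \eqref{eq:forecast} prevents the total weight from
increasing, while~\eqref{eq:update} makes the weight of a candidate grow if its
algorithm clearly beats $\hf$ at its scale.

Several ingredients are borrowed. The splitting into classes is
Janson's~\cite{Janson}. The choice of $\tm_t$ is defensive
forecasting~\cite{VTS,Vovk}, and the tests of the first kind impose a form of
multiaccuracy~\cite{HKRR}. Staking half of a capital is the device of
Soft-Bayes~\cite{Orseau}. The rule~\eqref{eq:forecast}, \eqref{eq:update} is a
relative of weighted majority~\cite{LW} and Prod~\cite{CBMS}, run over a grid of
scales as in MetaGrad~\cite{MetaGrad}. Theorem~\ref{thm:lower} adapts the standard
arguments of Littlestone~\cite{Littlestone} and Tsybakov~\cite{Tsybakov}.

\paragraph*{Comments on the assumptions.}
The covariates of a year need not resemble those of any other year, and they may
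depend on past outcomes. The base algorithms may change abruptly. The conditional
mean need not be a fixed function of the covariates. On the other hand, \cite{EBC}
covers more general losses, and its algorithm does not need to know a coloring of
$\calG$.

Assumption~\ref{assum:graph} implies
$\Exp[\|Y_t-m_t\|_{p,t}^2\mid H_t]\le\chi\tr(Q_{p,t})/4$, and equality is possible.
The term $2aq_p\chi t$ in~\eqref{eq:main} is $8a$ times this bound on the
irreducible error, summed over the years.

\section{Anticipating the cost of natural disasters}
\label{sec:application}

In the application of~\cite{EBC,EC}, $Y_{\alpha,t}$ is the rescaled cost of the
drought of year $t$ in city $\alpha$. The covariates $\bar Z_t$ gather soil wetness
indices and descriptions of the cities, which are known before the costs. Several
concerns of the reinsurer can be written as criteria.

\paragraph*{Exposures.}
An insurer that bears a share $s_{\alpha,t}$ of the cost in city $\alpha$ is
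represented by $s_ts_t^{\top}/(s_t^{\top}s_t)$. The State corresponds to
$s_t=\1_{\calA}$. The shares may change every year, and the insurers may operate in
the same cities.

\paragraph*{Severe years.}
Multiplying a criterion by the indicator that the drought index exceeds a given
level yields another criterion. Its oracle is the algorithm that is best in severe
years.

\paragraph*{Unprecedented years.}
Every base algorithm is untrained in the first year, and all of them may fail on a
drought of a new kind. Such years can dominate the cumulative risk of the oracle.
Taking $k>0$ removes them from the benchmark, at the price of $O(k/a^2)$ more
exceptional years.

\section{Discussion}
\label{sec:discussion}

Many slightly dependent data compensate for a short time series in real time, and
for many portfolios at once, except in a logarithmic number of years. These years
are not identified in advance. They depend on the criterion, and they may be the
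costliest ones.

The result settles orders of magnitude. Our constants are too large to be
informative on the 23 years analyzed in~\cite{EBC}, and we have run no experiment.
The problem~\eqref{eq:forecast} is not convex. It reduces to one convex quadratic
program per set of active candidates, and we do not know a polynomial-time
substitute. We also leave open the best dependence of $K$ on $a$, and whether the
term in $q_p$ is necessary.

\appendix

\section{A classical defensive forecasting argument}
\label{app:defensive}

We use Hoeffding's lemma in the following form: if $X$ takes its values in $[0,1]$
and $\beta$ is real, then
\begin{equation}
  \label{eq:Hoeffding}
  \Exp\exp\big(2\beta(X-\Exp X)-\beta^2/2\big)\le1 .
\end{equation}

\begin{lemma}[see \cite{VTS,Vovk}]
  \label{lem:defensive}
  Let $\nu$ be a finite measure, of mass $|\nu|$, on the affine functions on
  $[0,1]$. There is $x\in[0,1]$ such that, for all $y\in[0,1]$,
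  \[
    \phi(x,y):=\int\exp\big(2b(x)(y-x)-b(x)^2/2\big)\,d\nu(b)-|\nu|\le0 .
  \]
\end{lemma}

\begin{proof}
  The integrand is at most $e^2$, so $\phi$ is continuous. It is convex in $y$, so
  only $y\in\{0,1\}$ matters. By~\eqref{eq:Hoeffding},
  $x\phi(x,1)+(1-x)\phi(x,0)\le0$ for every $x$. Hence $x=0$ works if
  $\phi(0,1)\le0$, and $x=1$ works if $\phi(1,0)\le0$. Otherwise
  $\phi(x,1)-\phi(x,0)$ is positive at $0$ and negative at $1$. At a point where it
  vanishes, the two values are equal and therefore nonpositive.
\end{proof}

To obtain~\eqref{eq:defensive}, start from the measure
$\sum_hv_{h,C,t-1}\nu_{h,C,t}$. At city $\alpha$, apply the lemma to the image of
the current measure under $b\mapsto b_\alpha$, and let $\tm_{\alpha,t}$ be the
smallest valid $x$. Then read $Y_{\alpha,t}$ and multiply the current measure by
the $\alpha$-th exponential factor in~\eqref{eq:U}. The mass never increases, and
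its final value is the left-hand side of~\eqref{eq:defensive}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

There are four steps.

\paragraph*{Step 1: the exceptional criteria.}
The vectors $\tm_t$ and $(1-\eps)\hf_t+\eps\tm_t$ lie in $[0,1]^{\calA}$.
By~\eqref{eq:forecast}, both brackets in~\eqref{eq:update} have a nonpositive sum
against the weights $w_{i,t-1}$. Moreover,
$G_{i,t}\ge3/4-\eps^2/4\ge e^{-1}$. Hence the weights are positive and
$\sum_iw_{i,t}\le\sum_iw_{i,0}\le1$. By~\eqref{eq:defensive}, we also have
$\sum_hv_{h,C,t}\le1$ for every class $C$.

Define $U'_{h,C,t}$ by substituting $m_{\alpha,t}-Y_{\alpha,t}$ for
$Y_{\alpha,t}-\tm_{\alpha,t}$ in~\eqref{eq:U}, and set
\[
  v'_{h,C,t}:=v_{h,0}\prod_{\tau\le t}\frac{1+U'_{h,C,\tau}}{2}.
\]
Conditionally on $H_t$, the number $\tm_{\alpha,t}$ is a function of the outcomes
that precede $\alpha$ in its class. By Assumption~\ref{assum:graph},
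$Y_{\alpha,t}$ is independent of these outcomes. Applying~\eqref{eq:Hoeffding} to
the cities of $C$ from the last to the first, for fixed $b$, and then integrating
over $b$, we get $\Exp[U'_{h,C,t}\mid H_t]\le1$. Thus
$\chi^{-1}\sum_{h,C}v'_{h,C,t}$ is a nonnegative $(F_t)$-supermartingale whose
initial value is at most one. By Ville's maximal inequality, with probability at
least $1-\delta$ it never exceeds $1/\delta$. The rest of the proof is
deterministic and takes place on this event.

Fix $t$ and $\kappa$. Summing over the candidates and the tests attached to a
criterion $p$, let
\[
  X_p:=\sum_{i}w_{i,t}+\frac1\chi\sum_{h,C}\big(v_{h,C,t}+\delta v'_{h,C,t}\big).
\]
Then $\sum_pX_p\le3$, so $\calE:=\{p:X_p>3\pi_p/\kappa\}$ has mass less than
$\kappa$.

From now on, fix $p\notin\calE$, an algorithm $j$ and an integer $k\ge0$. Let
$S\subset\{1,\dots,t\}$ omit at most $k$ years and satisfy
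$\sum_{\tau\in S}r_{p,j,\tau}=T_{k,t}(r_{p,j})$. We drop the indices $p$ and $j$,
as well as the indices of norms and inner products. We write
\[
  e_\tau:=m_\tau-\tm_\tau,\qquad x_\ell:=k+\log\frac{6J}{\kappa\omega_\ell},
\]
so that $N=x_0+\log(1/\delta)$. For $i=(p,j,\ell)$ we have
$w_{i,t}/w_{i,0}\le3J/(\kappa\omega_\ell)$. Since $\log G_{i,\tau}\ge-1$, it
follows that
\begin{equation}
  \label{eq:weight:upper}
  \sum_{\tau\in S}\log G_{i,\tau}\le x_\ell .
\end{equation}

\paragraph*{Step 2: the accuracy of the proxy.}
For a test $h$ attached to $p$, let
\[
  \Lambda_{h,C,\tau}:=\log\int\exp\Big(\sum_{\alpha\in C}\Big[
  b_\alpha(\tm_{\alpha,\tau})e_{\alpha,\tau}
  -\tfrac12b_\alpha(\tm_{\alpha,\tau})^2\Big]\Big)\,d\nu_{h,C,\tau}(b).
\]
The integrand is the geometric mean of those of $U=U_{h,C,\tau}$ and
$U'=U'_{h,C,\tau}$. By the Cauchy--Schwarz inequality,
\[
  \Lambda_{h,C,\tau}\le\tfrac12\log U+\tfrac12\log U'
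  \le\log\frac{1+U}2+\log\frac{1+U'}2 .
\]
The right-hand side is at least $-2$ in each omitted year. Summing over the years,
and then over the classes with Jensen's inequality, gives
\begin{equation}
  \label{eq:tests}
  \sum_{\tau\in S}\sum_C\Lambda_{h,C,\tau}
  \le\sum_C\Big(2k+\log\frac{v_{h,C,t}}{v_{h,0}}+\log\frac{v'_{h,C,t}}{v_{h,0}}\Big)
  \le2\chi\Big(k+\log\frac{3\pi_p}{\kappa\delta\,v_{h,0}}\Big).
\end{equation}
This bound equals $2\chi(N+x_\ell-x_0)$ for the test of $i=(p,j,\ell)$. It is at
most $2\chi N$ for the test of $(p,j)$.

Consider first the test of $i$. Since $Q^2\preceq Q$, we have
$\sum_C\Lambda_{h,C,\tau}\ge\langle e_\tau,u_{i,\tau}\rangle-\|u_{i,\tau}\|^2/2$.
Therefore
\begin{equation}
  \label{eq:linear}
  \sum_{\tau\in S}\big(2\langle e_\tau,u_{i,\tau}\rangle-\|u_{i,\tau}\|^2\big)
  \le4\chi(N+x_\ell-x_0).
\end{equation}

Consider next the test of $(p,j)$. If $p$ is local then, in the same way,
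\[
  \sum_C\Lambda_{h,C,\tau}
  \ge\langle e_\tau,f_\tau-\tm_\tau\rangle-\tfrac12\|f_\tau-\tm_\tau\|^2
  =\tfrac12\big(\|e_\tau\|^2-r_\tau\big).
\]
If $p$ is not local, let $e_C$ and $Q_C$ be the restrictions of $e_\tau$ and
$Q_\tau$ to $C$. Because $\tr\Sigma_C\le1$, the Gaussian integral satisfies
\[
  \Lambda_{h,C,\tau}
  =\tfrac12e_C^{\top}\Sigma_C(I+\Sigma_C)^{-1}e_C-\tfrac12\log\det(I+\Sigma_C)
  \ge\tfrac14e_C^{\top}\Sigma_Ce_C-\tfrac12 .
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
  \|e_\tau\|^2
  \le\Big(\sum_C\sqrt{\tr Q_C}\,\sqrt{e_C^{\top}\Sigma_Ce_C}\Big)^2
  \le q_p\sum_Ce_C^{\top}\Sigma_Ce_C
  \le q_p\sum_C(4\Lambda_{h,C,\tau}+2).
\]
In both cases, \eqref{eq:tests} yields
\begin{equation}
  \label{eq:quadratic}
  \sum_{\tau\in S}\|e_\tau\|^2\le\sum_{\tau\in S}r_\tau+4\chi N+q_p\chi(2t+8N).
\end{equation}

\paragraph*{Step 3: the growth of the weight of a candidate.}
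Let $c_\ell:=4\eps L_\ell/5=a^2\chi2^\ell/320$. We claim that, for $i=(p,j,\ell)$
and every year $\tau$,
\begin{multline}
  \label{eq:growth}
  \frac{4L_\ell}{\eps}\log G_{i,\tau}
  \ge(1-6\eps)\min\{\hr_\tau,c_\ell\}-(1+4\eps)r_\tau\\
  -10\eps\|e_\tau\|^2-\big(2\langle e_\tau,u_{i,\tau}\rangle-\|u_{i,\tau}\|^2\big).
\end{multline}
Drop the indices $i$, $\ell$ and $\tau$. Let $A$ and $A'$ be the first and second
brackets in~\eqref{eq:update}, and set
\[
  d:=\|f-\hf\|^2/L,\qquad D:=\|\hf-\tm\|^2/L,\qquad R:=\|f-\tm\|^2/L .
\]
Note that
\begin{equation}
  \label{eq:transfer}
  L(D-R)=\hr-r-2\langle e,f-\hf\rangle,\qquad
  LD\le2\hr+2\|e\|^2,\qquad LR\le2r+2\|e\|^2 .
\end{equation}

Suppose that $i$ is not active. Then $u=0$ and $\rho(\hf)=1$, so $A\ge0$ and
$A'=1-\min\{R,1\}\in[0,1]$. Hence $\log G\ge\eps^2A'/5\ge\eps^2(1-R)/5$, and
\[
  \frac{4L}{\eps}\log G\ge c-\tfrac45\eps LR\ge c-2\eps r-2\eps\|e\|^2 ,
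\]
which implies~\eqref{eq:growth}.

Suppose now that $i$ is active. Then $u=f-\hf$ and $\rho(\hf)=d$. The identity
\[
  \|(1-\eps)\hf+\eps\tm-f\|^2/L=(1-\eps)d+\eps R-\eps(1-\eps)D
\]
gives $A\ge\eps[d-R+(1-\eps)D]$. The function $s\mapsto\min\{s^2,1\}$ is
$2$-Lipschitz, so $A^2\le4\eps^2D$. Furthermore, $A'\ge d-R$ and
$(A')^2\le|A'|\le d+R$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,
\begin{align*}
  \frac4\eps\log G
  &\ge\frac A\eps+\eps A'-\frac{A^2}{2\eps}-\frac{\eps^3(A')^2}{2}\\
  &\ge d-R+(1-\eps)D+\eps(d-R)-2\eps D-\frac{\eps^3}{2}(d+R)\\
  &\ge(D-R)+d-3\eps D-2\eps R .
\end{align*}
Multiplying by $L$ and using~\eqref{eq:transfer} proves~\eqref{eq:growth}.

\paragraph*{Step 4: end of the proof.}
Sum~\eqref{eq:growth} over $\tau\in S$, and apply~\eqref{eq:weight:upper},
\eqref{eq:linear} and~\eqref{eq:quadratic}. As $4L_\ell/\eps=4\chi2^\ell$, we obtain
\begin{multline*}
  (1-6\eps)\sum_{\tau\in S}\min\{\hr_\tau,c_\ell\}
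  \le(1+14\eps)\sum_{\tau\in S}r_\tau+(4+40\eps)\chi N\\
  +10\eps q_p\chi(2t+8N)+4\chi\big(x_\ell-x_0+2^\ell x_\ell\big).
\end{multline*}
Since $\eps=a/16\le1/16$, we have $1/(1-6\eps)\le1.6$ and
$(1+14\eps)/(1-6\eps)\le1+2a$. Thus, for all $0\le\ell\le M$,
\begin{equation}
  \label{eq:capped}
  \sum_{\tau\in S}\min\{\hr_\tau,c_\ell\}\le\Gamma+6.4\chi\big(x_\ell-x_0+2^\ell x_\ell\big),
\end{equation}
where $\Gamma:=(1+2a)T_{k,t}(r)+10.4\chi N+aq_p\chi(2t+8N)$.

Let $K':=K-k$, so that $K'\ge6144\,x_M/a^2$. If $|S|\le K'$, then $T_{K,t}(\hr)=0$
and there is nothing to prove. Otherwise let $y$ be the $(K'+1)$-th largest of the
numbers $\hr_\tau$, $\tau\in S$. Removing the years outside $S$ and the $K'$ worst
years in $S$ shows that
\[
  T_{K,t}(\hr)\le\sum_{\tau\in S}\min\{\hr_\tau,y\}-K'y .
\]
Because $y\le n\le c_M$, there is a smallest $\ell$ such that $y\le c_\ell$. We
apply~\eqref{eq:capped} with this $\ell$.
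\begin{itemize}
\item If $\ell=0$, the last term in~\eqref{eq:capped} is $6.4\chi x_0\le6.4\chi N$.
\item If $\ell\ge1$, it is at most
  $9.6\chi2^\ell x_M=6144\,c_{\ell-1}x_M/a^2\le K'y$.
\end{itemize}
In both cases $T_{K,t}(\hr)\le\Gamma+6.4\chi N$. As $j$ was arbitrary,
\eqref{eq:main} follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:portfolios}}

For each $B$ with $\mu(B)>0$, give the weight $\mu(B)/2$ to each of the criteria
$\mathrm{diag}(\1_B)$ and $\1_B\1_B^{\top}/|B|$. Their excess risks are
$|B|\,\mathrm{City}_B$ and $|B|\,\mathrm{Tot}_B$, with $q_p=0$ and $q_p\le1$
respectively. The portfolios that have a criterion in $\calE$ have $\mu$-mass less
than $2\kappa$. For the others, divide~\eqref{eq:main} by $t|B|$ and use
$\chi\le\deg(\calG)$ and $a\le1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

The covariates are uninformative in both constructions, and $|\cdot|$ denotes the
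Euclidean norm.

\paragraph*{Proof of (i).}
For $s\in\{0,1\}^g$, let $Y_\tau=m_\tau=s_\tau\1_{\calA}$ if $\tau\le g$, and
$Y_\tau=m_\tau=0$ afterwards. Call a year $\tau\le g$ bad if the forecast $z_\tau$
satisfies $|z_\tau-m_\tau|^2\ge n/4$. By the triangle inequality, at least one of
the two values of $s_\tau$ makes year $\tau$ bad. If $s$ is drawn uniformly, the
number of bad years therefore dominates a binomial variable with parameters $g$
and $1/2$. Hence there is a fixed $s$ for which, with probability at least $1/2$, at
least $g/2$ years are bad.

When $(J,|\calP|)=(2^g,1)$, take the identity as the criterion and, for each $s$,
one algorithm that forecasts the corresponding outcomes.

When $(J,|\calP|)=(2,2^g)$, take the two algorithms that always forecast $0$ and
$\1_{\calA}$. Take one criterion for each $V\subset\{1,\dots,g\}$, equal to the
identity in the years of $V$ and to zero in the others. Each of the criteria
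$\{\tau:s_\tau=0\}$ and $\{\tau:s_\tau=1\}$ has an algorithm with zero excess risk,
and one of them contains at least half of the bad years.

\paragraph*{Proof of (ii).}
Let $\Delta:=tn/\chi$ be the number of pairs made of a year and a clique. By
Hoeffding's inequality, a Hamming ball of radius $\Delta/4$ contains at most a
fraction $e^{-\Delta/8}$ of $\{-1,1\}^\Delta$. A greedy choice thus yields $J$ sign
vectors at pairwise Hamming distances greater than $\Delta/4$.

Set $\gamma^2:=\log(J)/(2\Delta)\le1/16$. For each chosen vector $s$, let $\Prob_s$
be the law under which the cities of a clique share one Bernoulli outcome per year.
These outcomes are independent, and their means are the coordinates of
$(1+\gamma s)/2$. Algorithm $s$ forecasts these means, which we denote by
$m^s_\tau$. For two distinct chosen vectors $s,s'$ and any set $V$ of at least
$7t/8$ years,
\[
  \sum_{\tau\in V}|m^s_\tau-m^{s'}_\tau|^2\ge\chi\gamma^2\Delta/8=\chi\log(J)/16 .
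\]
Let $E_s$ be the event that the forecasts $z$ satisfy
\[
  T_{\lfloor t/16\rfloor,t}\big(|z-m^s|^2\big)<\chi\log(J)/64 .
\]
If $E_s$ and $E_{s'}$ both held, the triangle inequality over the years retained in
both trimmed sums would contradict the previous bound. So these events are
disjoint.

Let $\Prob_0$ be the law with all means equal to $1/2$, any randomization of the
rule having the same law throughout. Some $s$ satisfies $\Prob_0(E_s)\le1/J$. Under
$\Prob_0$, the second moment of $d\Prob_s/d\Prob_0$ is
$(1+\gamma^2)^\Delta\le\sqrt J$. The Cauchy--Schwarz inequality then gives
$\Prob_s(E_s)\le J^{-1/4}$.\hfill$\square$

\end{document}
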